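\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{Sperner Codebooks and Coset Codes for Lossless\\ $k$-out-of-$l$ Descriptions of a Fair Coin}
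\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform binary memoryless source is encoded into $l$ descriptions of rate $1/k$, any $k$ of which must recover it with vanishing bit error rate ($2\le k<l$). We ask how small the Hamming distortion $d(l,k)$ of each single description can be. We also ask whether the Sperner codebooks and coset codes of Shirani and Pradhan matter in a problem this plain. We bound $d(l,k)$ from below by the value of a guessing problem with $k$-wise independent guesses, and prove the bound exact in three cases: $l\ge 9k$; $k=2$; and $l=k+1$ with $k$ odd. In the first part of the paper, unstructured codes settle the first two cases. For $k=2$ the value has a closed form, and in particular $d(3,2)=(\sqrt6-1)/6$. The Sperner Set Coding (SSC) scheme attains $d(l,2)$ for every $l\ge3$. It cannot do so without the codebooks shared between exactly one single-description decoder and larger decoders. In the second part, a coset code attains $d(k+1,k)=\frac12-2^{-k}\binom{k-1}{(k-1)/2}$ for odd $k\geq 3$. This point lies outside the SSC region. Moreover, in every sequence of codes attaining it, the single-description reconstructions lie with high probability in a subexponential number of products of cosets of linear codes of rate at most $1/k+o(1)$.
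\end{abstract}

\section{Introduction}

In multiple descriptions (MD) coding, one encoder produces several messages, and each set of messages must support a reconstruction of prescribed quality. One of the oldest instances concerns a fair coin. Two descriptions of rate $1/2$ must together recover the source, and each alone should have small Hamming distortion \cite{W80,WWZ}. Witsenhausen related this problem to a team of agents who guess a coin from independent observations \cite{W81,W83}. Berger and Zhang proved that the optimal distortion is $(\sqrt2-1)/2$ \cite{BZ}, and Ahlswede found the two-descriptions region without excess rate \cite{Ahl}.

For more descriptions there is a succession of inner bounds. They use a common layer \cite{VKG}, random binning \cite{PPR}, parity checks \cite{TC}, and combinatorial message sharing with binning (CMSB) \cite{CMSB}; see \cite{BCL} for a recent account. Shirani and Pradhan \cite{SP} added two devices. Their Sperner Set Coding (SSC) scheme has one codebook for each Sperner family of decoders, and their structured layers let a decoder recover a sum of codewords. Each example showing a gain in \cite{SP} is built for the purpose. Either the source is a pair whose sum is requested by some decoder, or a distortion measure is tuned to the scheme. This suggests a question. \emph{Is either device needed for a single fair coin, with Hamming distortion at every decoder and complete symmetry among the descriptions?}

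In this paper, we show that both are. We use $l$ descriptions of rate $1/k$, where $2\le k<l$, and require any $k$ of them to recover the coin tosses losslessly. Let $d(l,k)$ be the least distortion that every single description can then have. Problems without excess rate for sets of $k$ descriptions have been studied for Gaussian sources \cite{PPR,TC} and for erasure distortion \cite{AW}. For Hamming distortion we know of no earlier exact value with $2\le k<l$. Any $k$ descriptions must be nearly independent, so $d(l,k)$ is at least the value $w(l,k)$ of Witsenhausen's problem with only $k$-wise independent guesses. The difficulty is to achieve this value. The guesses are now dependent, and no rate is available to pay for the dependence.

In the first part of the paper we prove that $d(l,k)=w(l,k)$ when $l\ge9k$ and when $k=2$. For $k=2$ we obtain a closed form that extends the Berger--Zhang constant to every $l$. The SSC scheme attains $d(l,2)$ using only codebooks that we call \emph{mixed}. Without mixed codebooks its distortion is at least $\frac12-\frac{\sqrt3}{4\sqrt l}$, which is strictly larger than $d(l,2)$. For $l=3$ the mixed codebooks are exactly the three that \cite{SP} added to CMSB.

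In the second part we take $l=k+1$ with $k\ge3$ odd. We write the source as the majority of $k$ words of one linear code and send their sum as the last description. This is optimal, and the SSC scheme cannot match it. We then prove a converse for arbitrary codes: at this point, every optimal code is covered with high probability by subexponentially many coset codes of the same rate. No sum appears in the statement of the problem, yet optimality forces linear structure.

Section \ref{sec:not} fixes the notation. Section \ref{sec:pre} states the problem, recalls the SSC region and gives the lower bound. Sections \ref{sec:un} and \ref{sec:co} treat unstructured codes and coset codes, respectively. Section \ref{sec:con} lists what remains open. The more technical proofs are in the appendices.

\section{Definitions and Notation}\label{sec:not}

As in \cite{SP}, sets of descriptions are written $\sN,\sK$, families of such sets $\cM$, and collections of families $\bM$. The letter $\sK$ always denotes a $k$-element subset of $[1,l]$. Logarithms are binary, and $h_b$ is the binary entropy function. Total correlation is written
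\[
\TC(Y_1,\dots,Y_j|Q)=\sum_i H(Y_i|Q)-H(Y_1,\dots,Y_j|Q).
\]
It does not increase when each $Y_i$ is replaced by a function of $(Y_i,Q)$. Bits take the values $\pm1$. When we add words over $\F_2$, we identify $+1$ with $0$ and $-1$ with $1$. For a vector of bits $V=(V_1,\dots,V_l)$, we write $S=\sum_iV_i$ for the real sum and $W$ for the number of entries equal to $+1$. A distribution of $(X,V)$ is \emph{exchangeable} if permuting the $V_i$ leaves it unchanged. In asymptotic statements $k$ and $l$ are fixed.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Statement}

The source $X^n$ is uniform on $\{\pm1\}^n$. The encoder computes descriptions $M_1,\dots,M_l$ from it. Decoder $\sN$ receives $(M_i)_{i\in\sN}$, and its distortion is the expected fraction of wrong bits in its reconstruction. The reconstruction at decoder $\{i\}$ is denoted by $V_i^n$, and its distortion is called a \emph{side distortion}.

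\begin{Definition}
Let $2\le k<l$. A sequence of codes with $n\to\infty$ is an \emph{$(l,k)$ sequence} if each description takes at most $2^{n/k+o(n)}$ values and each decoder $\sK$ has distortion $o(1)$. It \emph{attains} $D$ if every side distortion is at most $D+o(1)$. The infimum of the attainable $D$ is $d(l,k)$.
\end{Definition}

Decoders that receive between $2$ and $k-1$ descriptions are unconstrained. Our constructions work for all large $n$, and our converses hold along any subsequence.

\subsection{Prior Works}

A Sperner family is a family of sets none of which contains another. The SSC scheme has a variable $U_\cM$ for each nonempty Sperner family $\cM$ of nonempty subsets of $[1,l]$, other than $\{[1,l]\}$. Decoder $\sN$ decodes the collection $\bM_\sN$ of families that have a member contained in $\sN$. We abbreviate $\bM_{\{i\}}$ to $\bM_i$.

\begin{Definition}[SSC region \cite{SP}]
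Choose finite-valued variables $U_\cM$ jointly distributed with $X$, codebook rates $0\le r_\cM\le H(U_\cM)$, and bin rates $\rho_{\cM,i}\ge0$ that vanish unless $i$ lies in a member of $\cM$. For a collection $\bA$ put
\begin{align*}
b(\bA)&=\sum_{\cM\in\bA}\big(H(U_\cM)-r_\cM\big),&
\rho_\sN(\bA)&=\sum_{\cM\in\bA}\sum_{i\in\sN}\rho_{\cM,i},\\
f(\bA)&=H(U_\bA|X)-b(\bA),& g(\bA)&=H(U_\bA)-b(\bA).
\end{align*}
The covering and packing bounds are
\begin{align}
f(\bA)&\ge0&&\text{for all }\bA,\label{cov}\\
g(\bM_\sN)-g(\bL)&\le\rho_\sN(\bM_\sN\setminus\bL)&&\text{whenever }\textstyle\bigcup_{\sN'\subsetneq\sN}\bM_{\sN'}\subset\bL\subset\bM_\sN.\label{pack}
\end{align}
A choice satisfying them gives the rates $R_i=\sum_\cM\rho_{\cM,i}$ and the distortions of any reconstructions that are functions of $U_{\bM_\sN}$. The SSC region is the closure of the set of these rate-distortion vectors.
\end{Definition}

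The packing bound displayed in the arXiv version of \cite{SP} sums over all bin rates of a codebook. We sum over those that the decoder receives, which is how the bound is applied there. We say that \emph{SSC attains $D$} if its region contains a vector with all rates $1/k$, distortion $0$ at every $\sK$, and all side distortions at most $D$.

\begin{Definition}
A Sperner family is \emph{mixed} if it has at least two members and exactly one of them is a singleton.
\end{Definition}

For $l=3$ the mixed families are $\{\{1\},\{2,3\}\}$ and its two permutations. The other fourteen families index the CMSB codebooks \cite{SP}.

\subsection{A Lower Bound}

\begin{Definition}
Let $\cP(l,k)$ be the set of distributions of $(X,V)\in\{\pm1\}^{l+1}$ in which $X$ is uniform and any $k$ of the $V_i$ are independent. The $V_i$ may be biased. Put
\[
\err(P)=\frac1l\sum_iP(V_i\ne X)=\frac12-\frac{\E[XS]}{2l},\qquad w(l,k)=\min_{P\in\cP(l,k)}\err(P).
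\]
\end{Definition}

The set $\cP(l,k)$ is the zero set of the continuous nonnegative function $\Psi(P)=1-H(X)+\sum_\sK\TC(V_\sK)$. Call a sequence of \emph{random} distributions $\pi_n$ \emph{admissible} if $\E\Psi(\pi_n)\to0$. Every weak limit point of the laws of such $\pi_n$ is supported on $\cP(l,k)$. By compactness,
\begin{equation}\label{compact}
\liminf\E\err(\pi_n)\ge w(l,k).
\end{equation}
If in addition $\E\err(\pi_n)\to w(l,k)$ and the minimizer $P^*$ is unique, then $\pi_n\to P^*$ in probability.

\begin{Lemma}\label{lem:wring}
For any $(l,k)$ sequence, let $t$ be uniform on $[1,n]$ and independent of the source. There is a random variable $Q$ such that the conditional distributions of $(X_t,V_{1,t},\dots,V_{l,t})$ given $(t,Q)$ form an admissible sequence. Consequently $d(l,k)\ge w(l,k)$.
\end{Lemma}

\begin{Lemma}\label{lem:sym}
The minimum defining $w(l,k)$ is attained by an exchangeable distribution. Hence
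\begin{equation}\label{LP}
w(l,k)=\frac12-\frac1l\max_{p,W}\min_{m\in\mathbb R}\E|W-m|,
\end{equation}
where $p\in[0,1]$ and $W$ ranges over the variables on $\{0,\dots,l\}$ whose first $k$ moments are those of $\mathrm{Bin}(l,p)$.
\end{Lemma}

For fixed $p$, the optimization in \eqref{LP} is a linear program. The next lemma is the counterpart of Lemma \ref{lem:wring} for the SSC region.

\begin{Lemma}\label{lem:ssc}
Take a sequence of SSC choices with $R_i\le1/k+o(1)$ and distortion $o(1)$ at every $\sK$. Let $V_i$ be the reconstruction at $\{i\}$, and let $\bT=\bigcup_{i<j}(\bM_i\cap\bM_j)$ and $T=U_\bT$. Then:
\begin{enumerate}
\item[(i)] $f(\bM_\sK)=o(1)$ for every $\sK$;
\item[(ii)] the conditional distributions of $(X,V)$ given $T$ form an admissible sequence;
\item[(iii)] $\TC(V|T)+I(X;V|T)\le l/k+o(1)$.
\end{enumerate}
\end{Lemma}

The three lemmas are proved in Appendix \ref{app:A}.

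\section{Optimal Distortions Using Unstructured Codes}\label{sec:un}

\subsection{Main Results}

\begin{Theorem}\label{thm:large}
If $k\ge2$ and $l\ge9k$, then $d(l,k)=w(l,k)$.
\end{Theorem}

\begin{Theorem}\label{thm:two}
Let $l\ge3$. Of the two integers $\lfloor\sqrt l\rfloor$ and $\lfloor\sqrt l\rfloor+1$, let $s$ be the one with the parity of $l$, and let $s'$ be the other. Then
\[
d(l,2)=w(l,2)=\frac12-\frac{a_l}{2l},\qquad
a_l=s+\frac{l-s^2}{s'+\sqrt{s'^2-(1-1/l)(l-s^2)}}.
\]
\end{Theorem}

At $l=2$ the formula returns the Berger--Zhang constant $(\sqrt2-1)/2$. The next values are
\[
d(3,2)=\frac{\sqrt6-1}{6},\quad d(4,2)=\frac14,\quad d(5,2)=\frac{3\sqrt5-1}{20},\quad d(6,2)=\frac{1+\sqrt{66}}{30}.
\]

\begin{Theorem}\label{thm:mixed}
Let $k=2$ and $l\ge3$.
\begin{enumerate}
\item[(a)] SSC attains $d(l,2)$ using only mixed codebooks.
\item[(b)] If all variables indexed by mixed families are constant, then SSC attains no distortion below $\frac12-\frac{\sqrt3}{4\sqrt l}$. This number is strictly larger than $d(l,2)$.
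\end{enumerate}
\end{Theorem}

\subsection{Achievability by Index Assignment}

It suffices to encode a set $\Omega$ of $2^{n-o(n)}$ source words. Indeed, $\lceil n2^n/|\Omega|\rceil$ random translates of $\Omega$ miss a given word with probability at most $e^{-n}$, so some $2^{o(n)}$ translates cover $\F_2^n$. The encoder names a translate in every description, and the decoders shift their outputs accordingly. We call this the \emph{translation step}.

The scheme below is a random form of index assignment \cite{Vai}. The encoder uses only some of the jointly typical index tuples, and the decoders know which ones.

\begin{Lemma}\label{lem:index}
If $P\in\cP(l,k)$ is exchangeable and $\TC(V)\le l/k-1$, then $d(l,k)\le\err(P)$.
\end{Lemma}

\begin{proof}
Put $\tau_j=\TC(V_1,\dots,V_j)$ and $c_j=jH(V_1)-H(V_1,\dots,V_j|X)$. Both sequences are convex in $j$, by exchangeability and submodularity of entropy. We have $\tau_k=c_0=0$ and $c_l=\tau_l+I(X;V)\le l/k$. Therefore
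\begin{equation}\label{convex}
\tau_j\le j/k-1\quad(k\le j\le l),\qquad c_j\le j/k\quad(0\le j\le l).
\end{equation}

\noindent\textbf{Codebook Generation:} Let $N=\lceil2^{n/k}\rceil$. Draw words $v_i(m)$, for $i\in[1,l]$ and $m\in[1,N]$, with all letters independent and distributed as $V_1$. Fix $n$-types $P_n\to P$ with the support of $P$. A \emph{candidate} is a pair $(x,\mathbf m)\in\{\pm1\}^n\times[1,N]^l$ such that $(x,v_1(m_1),\dots,v_l(m_l))$ has type $P_n$. The number $Z$ of candidates satisfies
\[
\E Z=N^l2^{n(1-c_l)+o(n)}.
\]
Two candidates \emph{conflict} if they have the same $x$ or agree in at least $k$ indices. Let $Y$ count the ordered conflicting pairs, including the pairs of equal candidates.

Condition on a candidate $(x,\mathbf m)$ and its codewords. Consider tuples $\mathbf m'$ that agree with $\mathbf m$ in exactly a given set of $j$ places. Their other $l-j$ codewords are independent of the conditioning. Counting conditional type classes, the expected number of candidates $(x',\mathbf m')$ is at most
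\[
N^{l-j}2^{n[H(X,V|V_1,\dots,V_j)-(l-j)H(V_1)]+o(n)}=\E Z\cdot N^{-j}2^{n\tau_j+o(n)}.
\]
The expected number of those with $x'=x$ is at most
\[
N^{l-j}2^{n(c_j-c_l)+o(n)}=\E Z\cdot2^{-n}N^{-j}2^{nc_j+o(n)}.
\]
By \eqref{convex}, $\E Y\le(\E Z)^22^{-n+o(n)}$. Tur\'an's theorem gives a set of at least $Z^2/Y$ candidates no two of which conflict (read $0/0$ as $0$). By Cauchy--Schwarz, $\E[Z^2/Y]\ge(\E Z)^2/\E Y\ge2^{n-o(n)}$. Fix codebooks having a conflict-free set of this size, and let $\Omega$ be its set of source words.

\noindent\textbf{Encoding:} For $x\in\Omega$, take its candidate $(x,\mathbf m)$ and send $m_i$ on description $i$.

\noindent\textbf{Decoding:} Any $k$ indices identify the candidate, and hence $x$. Decoder $\{i\}$ outputs $v_i(m_i)$, whose distortion is $P_n(V_i\ne X)\to\err(P)$. The translation step completes the code.
\end{proof}

\begin{Lemma}\label{lem:tc}
If $V$ is exchangeable and $k$-wise independent, with $2\le k<l$, then $\TC(V)\le\log\big(47\sqrt{l/k}\big)$.
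\end{Lemma}

The proof is in Appendix \ref{app:tc}.

\begin{proof}[Proof of Theorem \ref{thm:large}]
For $x\ge9$ we have $\log(47\sqrt x)\le x-1$. So Lemma \ref{lem:index} applies to the minimizer given by Lemma \ref{lem:sym}. Lemma \ref{lem:wring} gives the reverse inequality.
\end{proof}

\subsection{Recovery from Any Two Descriptions}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\textbf{Step 1: the lower bound.} Take $P\in\cP(l,2)$ and put $a=\E[XS]$ and $m=\E S$. Pairwise independence gives $\Var S=l-\sum_i(\E V_i)^2\le l-m^2/l$.

The variable $S$ lies in $\Lambda=l+2\mathbb Z$. Put $\psi(y)=(y-y_-)(y_+-y)$, where $y_-\le y\le y_+$ are consecutive points of $\Lambda$. This function is even and has period $2$. A $\Lambda$-valued variable with mean $y$ has variance at least $\psi(y)$, because $(S-y_-)(S-y_+)\ge0$. Since $\E[S|X=\pm1]=m\pm a$, we obtain
\[
a^2+\tfrac12\big(\psi(a+m)+\psi(a-m)\big)+m^2/l\le l.
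\]
Minimize the left side over real $m$. By periodicity a minimizer has $|m|\le1$. The expression is strictly concave between the points where $a+m$ or $a-m$ lies in $\Lambda$, so a minimizer is one of these points. Thus $|m|$ equals the distance $\delta$ from $a$ to $\Lambda$, and
\begin{equation}\label{phi}
\varphi(a):=a^2+2\delta(1-\delta)+\delta^2/l\le l.
\end{equation}
The function $\varphi$ is continuous. It is strictly increasing on $[1,\infty)$, since $|2-4\delta+2\delta/l|\le2$. The number $l$ lies between $\varphi(s)=s^2$ and $\varphi(s')=s'^2+1/l$, because $l\ne s'^2$ by parity. For $s+y$ between $s$ and $s'$, the equation $\varphi(s+y)=l$ reads
\[
(1-1/l)y^2-2s'y+l-s^2=0.
\]
The larger root exceeds $1$, and the smaller is $a_l-s$. Hence $\varphi(a_l)=l$ and $a\le a_l$.

\noindent\textbf{Step 2: an optimal distribution.} Let $\delta=|a_l-s|$. If $X=-1$, put $S=-s$. If $X=+1$, put $S=s$ with probability $1-\delta$, and $S=2s'-s$ with probability $\delta$. Given $S$, let $V$ be uniform among the vectors with that sum. Then $\E[XS]=a_l$, $|m|=\delta$, and
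\[
\Var S=a_l^2+2\delta(1-\delta)=l-m^2/l.
\]
By exchangeability the $V_i$ are uncorrelated, hence pairwise independent. This proves the formula for $w(l,2)$. Note that $X$ is a function of $V$.

\noindent\textbf{Step 3: achievability.} We have $\TC(V)\le l-H(V)=l-1-H(V|X)$. By Lemma \ref{lem:index}, it suffices to show $H(V|X)\ge l/2$. This holds if $|S|\le l/2$ always, since $\binom lj\ge(l/j)^j\ge2^{l/2}$ for $l/4\le j\le l/2$. For $l\ge12$ we have $|S|\le\sqrt l+2\le l/2$. For $l=4,7,8,9,10,11$ the largest values of $|S|$ are $2,3,4,3,4,5$, respectively. In the remaining cases $l=3,5,6$, direct evaluation gives $H(V|X)>1.6,\ 3.0,\ 4.1$, respectively.
\end{proof}

\begin{Remark}
If $l\ge9$ is a perfect square, then $d(l,3)=d(l,2)=\frac12-\frac1{2\sqrt l}$. Here $S=\pm\sqrt l$, and the distribution in Step 2 is invariant under negation, so it is $3$-wise independent. Thus $w(l,3)=w(l,2)$. For $l=9,16,25$ we have $\TC(V)<1.7,\ 2.1,\ 2.4$, so Lemma \ref{lem:index} applies. Theorem \ref{thm:large} covers the larger squares. The case $l=4$ is of a different nature, and is treated in Section \ref{sec:co}.
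\end{Remark}

\subsection{Gains Due to Mixed Codebooks}

In the optimal code, any two descriptions reveal the side reconstructions of all the other descriptions. A codeword decoded by $\{i\}$ and by every pair avoiding $i$ belongs to a mixed codebook. This observation gives part (a).

\begin{proof}[Proof of Theorem \ref{thm:mixed}(a)]
Take $(X,V)$ from Step 2 above and a prime power $q\ge l$. Let $J\in\F_q^l$ be independent of $(X,V)$. Its distribution is a mixture of the uniform distributions on $\F_q^l$ and on an $[l,2]$ Reed--Solomon code. The $J_i$ are pairwise independent, and the entropy of a set of them depends only on its size. As the mixture varies, $\TC(J)$ moves continuously from $0$ to $(l-2)\log q$. Choose it so that the variables $U_i=(V_i,J_i)$ satisfy $\TC(U_1,\dots,U_l)=l/2-1$. The proof of \eqref{convex} then applies to the $U_i$.

Assign $U_i$ to the family $\cM_i$ consisting of $\{i\}$ and all pairs avoiding $i$. Put $r_{\cM_i}=\rho_{\cM_i,i}=1/2$. Let all other variables be constant and all other rates zero. For any $j$ of these codebooks, $f=j/2-c_j\ge0$, which is \eqref{cov}. Also $g=j/2-\tau_j$. This equals $1/2$ for $j=1$, is at least $1$ for $j\ge2$, and equals $1$ for $j=l$. So \eqref{pack} holds at singletons and at pairs. Larger decoders decode nothing new. Every pair obtains $V$, and hence $X$.
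\end{proof}

Part (b) is proved in Appendix \ref{app:mixed}. Without mixed codebooks, the side reconstructions must be conditionally independent given the source and the shared codewords, and this costs too much rate.

\section{Optimal Distortions Using Coset Codes}\label{sec:co}

Throughout this section $k\ge3$ is odd and $l=k+1$.

\subsection{Gains Due to a Shared Linear Code}

\begin{Example}
Let $V_1,V_2,V_3$ be independent fair bits, and put $V_4=-V_1V_2V_3$. Then
\[
2\Maj(V_1,V_2,V_3)=V_1+V_2+V_3+V_4.
\]
Each of the four bits disagrees with the majority with probability $1/4$, and any three are independent. Lemma \ref{lem:index} does not apply, because $\TC(V)=1>1/3$. If the first three reconstructions come from one linear code, however, the fourth lies in a coset of that code and needs no extra rate.
\end{Example}

In general, let $P^*$ make $V$ uniform on the vectors with $\prod_iV_i=-(-1)^{l/2}$, and put $X=\operatorname{sign}S$. This parity excludes $S=0$, so $X$ is the majority of any $k$ of the $V_i$.

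\begin{Lemma}\label{lem:maj}
The distribution $P^*$ is the unique minimizer of $\err$ on $\cP(k+1,k)$, and $\err(P^*)=\frac12-2^{-k}\binom{k-1}{(k-1)/2}$.
\end{Lemma}

\begin{Lemma}\label{lem:lin}
If $U$ is uniform on $\F_2^k$ and $B$ is a binary $j\times k$ matrix of rank $j$, then $H(\Maj(U)|BU)\ge1-j/k$.
\end{Lemma}

Both lemmas are proved in Appendix \ref{app:C}.

\begin{Theorem}\label{thm:coset}
For odd $k\ge3$,
\[
d(k+1,k)=w(k+1,k)=\frac12-2^{-k}\binom{k-1}{(k-1)/2}.
\]
In particular, $d(4,3)=1/4$ and $d(6,5)=5/16$.
\end{Theorem}

\begin{proof}
Lemmas \ref{lem:wring} and \ref{lem:maj} give the lower bound. For achievability we may assume that $2^k$ divides $n$, by sending the leftover bits uncoded on every description. Decoding a sum of words from one linear code goes back to \cite{KM}; in MD coding it is the structured layer of \cite{SP}.

\noindent\textbf{Codebook Generation:} Let $\kappa=\lceil n/k\rceil$ and $N=2^\kappa$. Draw a uniform binary $\kappa\times n$ matrix $G$. A \emph{candidate} is a $k\times\kappa$ matrix $A$ of rank $k$ such that all vectors of $\F_2^k$ occur equally often among the columns of $AG$. Let $x(A)$ be the columnwise majority of $AG$. Since $AG$ is uniform, the number $Z$ of candidates has mean $N^k2^{-o(n)}$.

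Condition on $AG$ for a candidate $A$. There are $O(N^{k-j})$ matrices $A'$ of rank $k$ whose row space meets that of $A$ in dimension $j$. For each of them, $A'G$ is uniform among the $2^{n(k-j)}$ matrices with a prescribed value of $BA'G$, where $B$ is some $j\times k$ matrix of rank $j$. Among these matrices, at most $2^{nH(U|\Maj(U),BU)}$ have equidistributed columns and majority $x(A)$. So the probability that $A'$ is a candidate with $x(A')=x(A)$ is at most
\[
2^{-nH(\Maj(U)|BU)}\le2^{-n(k-j)/k}=O(N^{j-k}),
\]
by Lemma \ref{lem:lin}. The number $Y$ of ordered pairs of candidates with equal $x$ therefore has mean $O(\E Z)$. The set $\Omega$ of words $x(A)$ has at least $Z^2/Y$ elements. By Cauchy--Schwarz, $|\Omega|\ge2^{n-o(n)}$ for some $G$.

\noindent\textbf{Encoding:} For $x\in\Omega$, choose $A$ with $x(A)=x$. Send the rows $m_1,\dots,m_k$ of $A$ on the first $k$ descriptions, and $m_l=m_1+\dots+m_k$ on the last.

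\noindent\textbf{Decoding:} Any $k$ descriptions determine $A$, and hence $x$. Decoder $\{i\}$ outputs $m_iG$, except that decoder $\{l\}$ adds the all-ones word when $l/2$ is even. The source and the side reconstructions then have joint type $P^*$. The translation step completes the code.
\end{proof}

\subsection{Necessity of Linear Structure}

\begin{Definition}
A \emph{box} of dimension $\kappa$ is a set $(b_1+C)\times\dots\times(b_l+C)\subset(\F_2^n)^l$, where $C$ is a linear code of dimension $\kappa$. The code is the same in all $l$ factors.
\end{Definition}

\begin{Theorem}\label{thm:nec}
Let $k\ge3$ be odd and $l=k+1$.
\begin{enumerate}
\item[(a)] SSC does not attain $d(k+1,k)$.
\item[(b)] For every $(k+1,k)$ sequence that attains $d(k+1,k)$, there are $2^{o(n)}$ boxes of dimension at most $n/k+o(n)$ whose union contains $(V_1^n,\dots,V_l^n)$ with probability $1-o(1)$.
\end{enumerate}
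\end{Theorem}

Different boxes may use different linear codes. Part (b) rests on the following lemma. We derive it in Appendix \ref{app:box} from the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

\begin{Lemma}\label{lem:box}
Let $A_1,\dots,A_l\subset\F_2^n$ have at most $N$ elements each, and let $\Gamma\ge2$. Suppose that $\Sigma\subset A_1\times\dots\times A_l$ has at least $N^k/\Gamma$ elements, all with the same sum of entries. Then some box of dimension at most $\log N$ contains at least $\Gamma^{-c}N^k$ elements of $\Sigma$, where $c$ depends only on $k$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
(a) Suppose that SSC attains $d(k+1,k)$. By Lemmas \ref{lem:ssc}(ii) and \ref{lem:maj}, the conditional distribution of $(X,V)$ given $T$ tends to $P^*$ in probability. Under $P^*$ we have $\TC(V)=I(X;V)=1$. Lemma \ref{lem:ssc}(iii) then gives $2\le1+1/k$, which is false.

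(b) By Lemmas \ref{lem:wring} and \ref{lem:maj}, the distribution of $(X_t,V_{1,t},\dots,V_{l,t})$ at a uniform position tends to $P^*$. By Markov's inequality there is a set $\Omega$ of source words, of probability $1-o(1)$, on which only $o(n)$ positions fall outside the support of $P^*$. For $x\in\Omega$ with side reconstructions $v_1,\dots,v_l$, consider the two words
\[
v_1+\dots+v_l\qquad\text{and}\qquad x+\Maj(v_1,\dots,v_k).
\]
Each is within Hamming distance $o(n)$ of a constant word, so the pair takes $2^{o(n)}$ values.

Let $\Omega'\subset\Omega$ be any set of at least $2^n/n$ words. The pair is constant on some $2^{n-o(n)}$ of them, and on these the map $x\mapsto(v_1,\dots,v_l)$ is injective. Apply Lemma \ref{lem:box} to the image, with $A_i$ the range of decoder $\{i\}$, $N=2^{n/k+o(n)}$ and $\Gamma=2^{o(n)}$. We obtain a box containing the reconstructions of $2^{n-o(n)}$ words of $\Omega'$. All the $o(n)$ terms are uniform in $\Omega'$. Starting from $\Omega$, remove such words repeatedly. After $2^{o(n)}$ rounds, fewer than $2^n/n$ words of $\Omega$ remain.
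\end{proof}

\section{Conclusion}\label{sec:con}

We determined the optimal side distortion for lossless $k$-out-of-$l$ descriptions of a fair coin when $l\ge9k$, when $k=2$, and when $l=k+1$ with $k$ odd. For $k=2$, the SSC scheme is optimal and needs its mixed codebooks. For $l=k+1$ with $k\geq3$ odd, it is not optimal, and every optimal code has coset structure. We do not know whether $d(l,k)=w(l,k)$ for all pairs, for example for $(5,3)$ and $(5,4)$. We also have not treated positive distortion at the decoders $\sK$. There, different sets of descriptions may produce different reconstructions.

\appendix

\section{Proofs for Section \ref{sec:pre}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:wring}}

This is a wringing argument in the manner of \cite{Ahl}. To treat all sets $\sK$ at once, we condition on randomly chosen letters, as in the pinning argument of \cite{Mon}.

The rate-distortion converse gives $H(M_\sK)\ge n-o(n)$. Hence $\TC(M_\sK)\le\eta n$ for every $\sK$, where $0<\eta=o(1)$. Let $t,t_1,t_2,\dots$ be independent uniform positions, independent of the source. Put
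\[
Q_u=(t_j,V_{1,t_j},\dots,V_{l,t_j})_{j\le u},\qquad F_i(u)=H(V_{i,t}|t,Q_u).
\]
Each $F_i$ is nonincreasing with values in $[0,1]$, and $I(X^n;Q_u)\le lu$. Fix an integer $L\ge2$. For some $u\in\{\lceil\eta n\rceil L^j:0\le j<L\}$ we have $\sum_i(F_i(u)-F_i(Lu))\le l/L$.

Let $\mathbf t=(t_j)_{u<j\le Lu}$ and $B_i=(V_{i,t_j})_{u<j\le Lu}$. Since $B_i$ is a function of $(M_i,\mathbf t)$,
\[
\TC(B_\sK|Q_u,\mathbf t)\le\TC(M_\sK|Q_u)\le\eta n+lu\le(l+1)u.
\]
By the chain rule and the independence of the positions,
\begin{align*}
H(B_i|Q_u,\mathbf t)&\ge\sum_{u<j\le Lu}F_i(j-1)\ge(L-1)uF_i(Lu),\\
H(B_\sK|Q_u,\mathbf t)&\le(L-1)uH(V_{\sK,t}|t,Q_u).
\end{align*}
Combining these bounds gives
\[
\TC(V_{\sK,t}|t,Q_u)\le\frac lL+\frac{l+1}{L-1}.
\]
Independence of the source letters also gives
\[
1-H(X_t|t,Q_u)\le I(X^n;Q_u)/n\le lL^L(\eta+1/n).
\]
Let $L\to\infty$ slowly and take $Q=Q_u$. The mean of $\err$ over the conditional distributions is the average side distortion, so \eqref{compact} gives $d(l,k)\ge w(l,k)$.\qed

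\subsection{Proof of Lemma \ref{lem:sym}}

Write $p_i=P(V_i=+1)$. Among the minimizers, choose one with the least $\sum_ip_i^2$. Suppose that $p_i\ne p_j$, and put
\[
\gamma=\frac{(p_i-p_j)^2}{4P(V_i\ne V_j)}\le\frac14.
\]
When $V_i=V_j$, leave the pair unchanged. Otherwise replace it by $(+1,+1)$ or $(-1,-1)$ with probability $\gamma$ each, and by $(+1,-1)$ or $(-1,+1)$ with probability $1/2-\gamma$ each. Each new bit has conditional mean $(V_i+V_j)/2$, so $\E[XS]$ is unchanged.

For the same reason, the conditional mean of a product of at most $k$ new bits is a polynomial of degree at most $k$ in the old bits. Its expectation is therefore the same as if the old bits were fully independent. In that case the new bits are fully independent, with $p_i$ and $p_j$ replaced by their average. So the new bits are $k$-wise independent, and $\sum_ip_i^2$ has decreased. This contradiction shows that all $p_i$ are equal. A uniformly random permutation now preserves $k$-wise independence and gives an exchangeable minimizer.

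An exchangeable $V$ is $k$-wise independent exactly when the first $k$ moments of $W$ are binomial. For uniform $X$ we have $\E[XS]=2\E[X(W-m)]\le2\E|W-m|$ for every $m$. Equality holds if $m$ is a median and $X=\operatorname{sign}(W-m)$, with ties split so that $X$ is uniform. This gives \eqref{LP}.\qed

\subsection{Proof of Lemma \ref{lem:ssc}}

Both $f$ and $g$ are submodular, and $g(\bA)=f(\bA)+I(X;U_\bA)\ge f(\bA)\ge0$. In particular both are subadditive.

Fix $\sK$ and any collection $\bA$, and put $\bB=\bigcup_{i\in\sK}\bM_i$. Starting from $\bE=\bA\cup\bB$, adjoin the collections $\bM_\sN$ with $\sN\subset\sK$ and $|\sN|\ge2$, in order of increasing $|\sN|$. At each step \eqref{pack} applies with $\bL=\bE\cap\bM_\sN$, and so
\[
g(\bE\cup\bM_\sN)-g(\bE)\le g(\bM_\sN)-g(\bL)\le\rho_\sK(\bM_\sN\setminus\bE).
\]
Add these inequalities and the bounds $g(\bM_i)\le\rho_{\{i\}}(\bM_i)$ for $i\in\sK$. No bin rate is counted twice, so the total on the right is at most $1+o(1)$. Since $I(X;U_{\bM_\sK})\ge1-o(1)$, we obtain
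\begin{equation}\label{tight}
\sum_{i\in\sK}g(\bM_i)-g(\bA\cup\bB)+f(\bA\cup\bM_\sK)\le o(1).
\end{equation}

Take $\bA=\emptyset$. For distinct $i,j\in\sK$, submodularity gives $g(\bB)\le\sum_{i'\in\sK}g(\bM_{i'})-g(\bM_i\cap\bM_j)$. This proves (i), and also $g(\bM_i\cap\bM_j)=o(1)$. Hence $g(\bT)$, $f(\bT)$ and $I(X;T)$ are all $o(1)$.

Put $Y_i=U_{\bM_i}$. The collections $\bM_i\setminus\bT$ are disjoint, so the terms $b(\cdot)$ cancel in the identity
\[
\TC(Y_\sK|T)=\sum_{i\in\sK}\big[g(\bM_i\cup\bT)-g(\bT)\big]-\big[g(\bB\cup\bT)-g(\bT)\big].
\]
Each bracket in the sum is at most $g(\bM_i)$. By \eqref{tight} with $\bA=\bT$, the right side is $o(1)$. This proves (ii). Similarly,
\begin{align*}
\TC(Y|T)+I(X;Y|T)&=\sum_{i=1}^l\big[g(\bM_i\cup\bT)-g(\bT)\big]-f\Big(\bigcup_i\bM_i\Big)+f(\bT)\\
&\le\sum_iR_i+o(1).
\end{align*}
Data processing gives (iii).\qed

\section{Proofs for Section \ref{sec:un}}

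\subsection{Proof of Lemma \ref{lem:tc}}\label{app:tc}

Let $p=P(V_i=+1)$; the cases $p\in\{0,1\}$ are trivial. Let $\sigma^2=lp(1-p)$, and let $B$ be the $\mathrm{Bin}(l,p)$ distribution. Then $\TC(V)=D(P_W\|B)$. The bound on binomial coefficients in \cite[Ch.~10, Lemma 7]{MS} gives
\[
-\log B(y)\le lD(y/l\,\|\,p)+\tfrac12\log\big(1+8y(l-y)/l\big).
\]
We have $lD(y/l\,\|\,p)\le(y-lp)^2\sigma^{-2}\log e$. Also $\Var W=\sigma^2$ and $\E[W(l-W)]/l\le\sigma^2$. By Jensen's inequality,
\begin{equation}\label{atom}
\TC(V)\le\log\Big(e\sqrt{1+8\sigma^2}\,\max_yP_W(y)\Big).
\end{equation}

It remains to bound the largest atom. Estimates of this kind under $k$-wise independence appear in \cite{BGP}; we need one that is uniform in $p$. The characteristic function of $B$ has modulus at most $\exp(-2\sigma^2u^2/\pi^2)$ on $[-\pi,\pi]$. Thus $\max B\le\min\{1,\sqrt{\pi/8}/\sigma\}$, and $\sqrt{1+8\sigma^2}\max B\le\sqrt{1+\pi}$.

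Put $j=\lfloor k/2\rfloor$ and $\theta=\sqrt{2j/l}$, and consider the Fej\'er kernel
\[
F(y)=\Big(\frac{\sin(\theta y/2)}{\theta y/2}\Big)^2=\frac1\theta\int_{-\theta}^\theta\Big(1-\frac{|u|}\theta\Big)\cos(uy)\,du.
\]
It satisfies $F\ge0$, $F(0)=1$ and $|F^{(2j)}|\le2\theta^{2j}/((2j+1)(2j+2))$. By Poisson summation, $\sum_{y\in\mathbb Z}F(y)=2\pi/\theta$.

The distributions $P_W$ and $B$ have the same first $2j$ moments. Their central moment of order $2j$ is at most $2\,j!\,(l/2)^j$, by integrating the binomial tail bound $2\exp(-2z^2/l)$. Expand $F(W-y)$ about $W=lp$ to degree $2j-1$. Its expectations under the two distributions then differ by at most
\[
\frac{8\,j^j\,j!}{(2j+2)!}\le\frac4{(2j+1)(2j+2)}\le\frac4{k(k+1)}.
\]
Therefore $P_W(y)\le\E F(W-y)\le(2\pi/\theta)\max B+4/(k(k+1))$. Since $2j\ge2k/3$ and $1+8\sigma^2\le1+2l\le7l/3$,
\[
\sqrt{1+8\sigma^2}\,\max_yP_W(y)\le\Big(2\pi\sqrt{\tfrac32(1+\pi)}+\frac{4\sqrt{7/3}}{\sqrt k\,(k+1)}\Big)\sqrt{\frac lk}\le17.2\sqrt{\frac lk}.
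\]
As $17.2\,e<47$, the lemma follows from \eqref{atom}.\qed

\subsection{Proof of Theorem \ref{thm:mixed}(b)}\label{app:mixed}

Take a sequence as in Lemma \ref{lem:ssc}, with $k=2$ and all mixed variables constant.

\noindent\textbf{Step 1: conditional independence.} Since $f$ is submodular and nonnegative, Lemma \ref{lem:ssc}(i) shows that $f=o(1)$ on every collection formed from the $\bM_\sK$ by unions and intersections. Put $\bP_i=\bigcap_{j\ne i}\bM_{\{i,j\}}$. Let $\bC$ be the union of $\bigcap_{\sK\in\mathcal K}\bM_\sK$ over all nonempty sets $\mathcal K$ of pairs that have no common element. We have $\bM_i\subset\bP_i$. Since $l\ge3$, we also have $\bP_i\cap\bP_j\subset\bC$ for $i\ne j$. In particular $\bT\subset\bC$. With $Z=(X,U_\bC)$, it follows that
\[
I(V_i;V_j|Z)\le f(\bC\cup\bP_i)+f(\bC\cup\bP_j)-f(\bC\cup\bP_i\cup\bP_j)-f(\bC)=o(1).
\]

\noindent\textbf{Step 2: the cost in rate.} Let $U_i$ be the variable of the family $\{\{i\}\}$, and let $b_i$ be the value of $b$ on that family. This family is not in $\bC$. Every other family in $\bM_i$ is mixed or lies in $\bT$. So $V_i$ is a function of $(U_i,T)$, and \eqref{pack} gives $H(U_i|T)\le b_i+R_i$. Applying \eqref{cov} to $\bC$ with $\{\{i\}\}$ adjoined gives $b_i\le H(U_i|Z)+f(\bC)$. Since $T$ is a function of $Z$,
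\[
H(V_i|T)-H(V_i|Z)=I(V_i;Z|T)\le I(U_i;Z|T)\le\tfrac12+o(1).
\]

\noindent\textbf{Step 3: the distortion.} Put $\alpha=\frac1l\sum_i\E\Var(V_i|T)$ and $\beta=\frac1l\sum_i\E\Var(V_i|Z)$. The standard bounds $4p(1-p)\le h_b(p)\le2\sqrt{p(1-p)}$ place the entropy of a $\pm1$ variable between its variance and its standard deviation. So Step 2 gives $\alpha-\sqrt\beta\le\frac12+o(1)$. As $\sqrt\beta\le\beta+\frac14$, we get $\alpha-\beta\le\frac34+o(1)$.

By Pinsker's inequality, Lemma \ref{lem:ssc}(ii) and Step 1,
\[
\E\Var(S|T)=l\alpha+o(1),\qquad\E\Var(S|Z)=l\beta+o(1),\qquad\E\big|\E[X|T]\big|=o(1).
\]
The law of total variance gives $\E\Var(\E[S|Z]\,|\,T)=l(\alpha-\beta)+o(1)$. Since $X$ is a function of $Z$, Cauchy--Schwarz yields
\[
\E[XS]=\E\Cov\big(X,\E[S|Z]\,\big|\,T\big)+o(1)\le\sqrt{3l/4}+o(1).
\]
This is the claimed bound. Finally, $\varphi(a_l)=l$ in \eqref{phi} gives
\[
l-a_l^2\le\max_\delta\big(2\delta-(2-1/l)\delta^2\big)=\frac l{2l-1}<\frac l4.
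\]
Thus $a_l>\sqrt{3l/4}$.\qed

\section{Proofs for Section \ref{sec:co}}\label{app:C}

\subsection{Proof of Lemma \ref{lem:maj}}

The bound for $k$ independent guesses is an instance of the team guessing problem \cite{W81}. We include a proof because we need its equality case. Let $W$ count the entries $+1$ among $k$ independent bits with parameters $p_1,\dots,p_k$. For uniform $X$, the average error probability of these bits is
\[
\frac12-\frac1k\E[X(W-\E W)]\ge\frac12-\frac1k\E|W-\E W|.
\]
We maximize $\E|W-\E W|$ using Hoeffding's averaging \cite{Hoe}. Replacing $p_i,p_j$ by their mean changes $\E\phi(W)$ by
\begin{equation}\label{avg}
\tfrac14(p_i-p_j)^2\,\E\big[\phi(W'+2)-2\phi(W'+1)+\phi(W')\big],
\end{equation}
where $W'$ counts the other $k-2$ bits. This is nonnegative for convex $\phi$. So for a given mean $kp$, the binomial distribution is a maximizer. For $0<p<1$, de Moivre's formula \cite{DZ} gives its mean absolute deviation as
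\[
\frac{2\,k!}{(u-1)!\,(v-1)!}\,p^u(1-p)^v\le\frac{2\,k!}{(k+1)^{k+1}}\cdot\frac{u^u}{(u-1)!}\cdot\frac{v^v}{(v-1)!},
\]
where $u=\lfloor kp\rfloor+1$ and $v=k+1-u$. Equality requires $p=u/(k+1)$. The successive ratios of $u^u/(u-1)!$ are $(1+1/u)^{u+1}$, which strictly decrease. So the maximum occurs only at $u=v$ and $p=1/2$, and it equals $k2^{-k}\binom{k-1}{(k-1)/2}$.

Every maximizer therefore has $\E W=k/2$. Suppose that one has $p_i\ne p_j$. For $\phi(y)=|y-k/2|$, the bracket in \eqref{avg} is the indicator of $W'\in\{(k-3)/2,(k-1)/2\}$. The support of $W'$ is an interval of integers, and $k/2-2<\E W'<k/2$. So this event has positive probability, contradicting maximality. Hence the error bound is met only when the bits are fair and $X$ is their majority.

Now let $P\in\cP(k+1,k)$, and average the bound over all $\sK$. This gives the stated lower bound on $\err(P)$, and $P^*$ meets it. If $P$ meets it, all bits are fair and $X=\Maj(V_\sK)$ for every $\sK$. By $k$-wise independence, $P(V=v)=2^{-l}(1+\lambda\prod_iv_i)$ for some $\lambda$. A vector with $S=0$ has probability zero, since deleting a $+1$ and deleting a $-1$ give opposite majorities. This forces $\lambda=-(-1)^{l/2}$, and so $P=P^*$.\qed

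\subsection{Proof of Lemma \ref{lem:lin}}

Regard $\mu=\Maj$ as $\pm1$-valued, and put $\alpha(z)=\E[\mu(U)\mu(U+z)]$. The entropy of a $\pm1$ variable is at least its variance, so
\[
H(\mu(U)|BU)\ge1-\E\big[\E[\mu(U)|BU]^2\big]=1-\frac1{|\ker B|}\sum_{z\in\ker B}\alpha(z).
\]
Let $\partial_i\mu\ge0$ be half the increase of $\mu$ when bit $i$ changes from $-1$ to $+1$. If $z_i=0$ and $e_i$ is the $i$th unit vector, then
\[
\alpha(z)-\alpha(z+e_i)=2\E[\partial_i\mu(U)\,\partial_i\mu(U+z)]\ge0.
\]
So setting coordinates of $z$ to zero cannot decrease $\alpha$.

Choose a set $\mathsf I$ of $k-j$ coordinates on which $\ker B$ projects bijectively. The average of $\alpha$ over $\ker B$ is at most its average over the vectors supported on $\mathsf I$. In terms of Fourier coefficients, the latter is $\sum_{\mathsf J\cap\mathsf I=\emptyset}\hat\mu(\mathsf J)^2$. By symmetry, $\mathsf I$ may be replaced by a uniformly random set of size $k-j$. Such a set avoids a given nonempty $\mathsf J$ with probability at most $j/k$. Since $\hat\mu(\emptyset)=0$ and $\sum_{\mathsf J}\hat\mu(\mathsf J)^2=1$, the sum is at most $j/k$.\qed

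\subsection{Proof of Lemma \ref{lem:box}}\label{app:box}

We use two published theorems about subsets of $\F_2^n$. In both, $\Gamma\ge2$.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} (\cite[Theorem 2.29]{TV}, with the Ruzsa triangle inequality). Let $A,B,B'$ have at most $N$ elements each. If at least $N^2/\Gamma$ pairs in $A\times B$ have their sum in $B'$, then some $A'\subset A$ has $|A'|\ge\Gamma^{-O(1)}N$ and $|A'+A'|\le\Gamma^{O(1)}|A'|$.
\item \emph{Polynomial Freiman--Ruzsa} \cite{GGMT}. A nonempty set $A'$ with $|A'+A'|\le\Gamma|A'|$ is covered by at most $2\Gamma^{12}$ cosets of a subspace $C$ with $|C|\le|A'|$.
\end{itemize}

\noindent\textbf{Step 1: the first entry.} Call $a_1\in A_1$ \emph{popular} if it is the first entry of at least $N^{k-1}/(2\Gamma)$ tuples of $\Sigma$. At least $N^k/(2\Gamma)$ tuples have a popular first entry. Some choice of the last $k-2$ entries is shared by at least $N^2/(2\Gamma)$ of these. Their pairs $(a_1,a_2)$ are distinct and have sums in a fixed translate of $A_3$. The two theorems give a coset $b_1+C$, with $|C|\le N$, that contains $\Gamma^{-O(1)}N$ popular elements. Hence the set $\Sigma'$ of tuples in $\Sigma$ with $a_1\in b_1+C$ has at least $\beta N^k$ elements, where $\beta=\Gamma^{-O(1)}$.

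\noindent\textbf{Step 2: the other entries.} Put $\theta=\beta/(2k)$. For $i\ge2$, call a coset of $C$ \emph{heavy for $i$} if it contains at least $\theta N$ elements of $A_i$. There are at most $1/\theta$ such cosets. In a tuple of $\Sigma'$, the $k-1$ entries other than $a_1$ and $a_i$ determine the coset of $a_i$. Together with $a_i$, they determine $a_1$. So at most $\theta N^k$ tuples of $\Sigma'$ have $a_i$ in a coset that is not heavy for $i$.

It follows that at least $\beta N^k/2$ tuples of $\Sigma'$ have $a_i$ in a heavy coset for every $i\ge2$. These tuples lie in at most $\theta^{-k}$ boxes built on $C$. One of the boxes contains at least $\theta^k\beta N^k/2$ of them.\qed

\end{document}
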